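# THE PRICE OF SHARED WEIGHTS IN COORDINATE KERNEL POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinate kernel polynomial of degree $d$ controls about $p^d$ components with only $p$ weights. We determine what this costs in sample size, for independent predictors and centered coordinate kernels. Up to logarithmic factors and a small fraction of the variance, coordinate kernel polynomial regression learns exactly those interactions for which the sample size exceeds the inverse product of the total Sobol' indices of their variables. Other rules for choosing the weights and coefficients face the same limit. For sparse targets the lower bound holds simultaneously for all weights and coefficients, even those chosen with knowledge of the target. In particular, $q$ disjoint $d$-way interactions require about $q^d$ observations, while about $q$ suffice when every component has its own weight. The lower bounds also apply to Gaussian kernels with one bandwidth per variable.

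*2020 Mathematics Subject Classification.* Primary: 68T05, 62G08; Secondary: 60B20.

*Key words and phrases.* Interactive component, coordinate kernel polynomial model, kernel learning, Sobol' index, sample complexity.

## 1. Introduction

Regression with interactions is difficult in high dimensions because $p$ predictors give rise to about $p^d$ components of order at most $d$. Both computing time and observations are limited, and a device that saves the first may cost more of the second.

The component selection and smoothing operator (COSSO, [9]) gives every component its own weight. Guo, Li and Wu [7] proposed instead the coordinate kernel polynomial model (CKPM). There every variable has one weight, and an interaction receives the product of the weights of its variables. They emphasized that only $p$ weights have to be learned, and proved a generalization bound that is logarithmic in $p$. Weights are shared in the same way in polynomial kernel learning [3], in kernels for interaction discovery and sensitivity analysis [1, 5], and in reweighted kernel machines [10, 19].

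Sharing has a side effect. A kernel that gives large weights to $x_1x_2$ and $x_3x_4$ must also give a large weight to $x_1x_3$ or $x_2x_4$, whether or not these terms occur in the target. How many observations does a given interaction then require, and how does this depend on the other interactions present? We have not found this question in the literature. Counting active variables or components does not answer it. The functions $\sum_{\ell\le q}x_1x_{\ell+1}$ and $\sum_{\ell\le q}x_\ell x_{\ell+1}$ agree in both counts, yet we shall see that a CKPM needs about $q$ observations for the first and about $q^2$ for the second.

This paper answers the question for general targets of bounded order. Let $I_\ell$ be the share of the variance carried by the components that involve $x_\ell$. Then the interaction among the variables in a set $S$ is learned at the sample size

$$m\approx\prod_{\ell\in S}I_\ell^{-1}. \tag{1}$$

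Section 2 introduces the model and the quantities that govern its error. Section 3 compares the results with earlier work. The theorems are stated in Section 4 and applied to examples in Section 5. Their proofs are in the appendices.

## 2. Coordinate Kernel Polynomial Models and Sensitivity Indices

### 2.1. The model

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,m$, of a pair satisfying

$$y=f(\mathbf x)+\xi,\qquad \mathbb E[\xi\mid\mathbf x]=0,\qquad \mathbb E\xi^2\le\sigma^2 .$$

The coordinates of $\mathbf x=(x_1,\dots,x_p)$ are independent. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the law of $\mathbf x$. For $S\subset\{1,\dots,p\}$, let $L_S$ be the space of functions that depend only on the variables in $S$ and have mean zero in each of them. Every $h\in L^2$ has the orthogonal ANOVA decomposition $h=\sum_Sh_S$ with $h_S\in L_S$. We assume throughout that

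$$f=\sum_{|S|\le d}f_S,\qquad \|f\|\le1 .$$

The coordinate kernels are $K_\ell=1+k_\ell$, where $k_\ell$ is a Mercer kernel with $\mathbb E\,k_\ell(t,x_\ell)=0$ for all $t$. We write $k_S=\prod_{\ell\in S}k_\ell$, and $w^S=\prod_{\ell\in S}w_\ell$ for any vector $w$. The coordinate kernel polynomial and the set of all CKPMs on the sample are

$$K_w=\Big(\sum_{\ell=1}^pw_\ell K_\ell\Big)^d,\qquad 
\mathcal M=\Big\{\sum_{i=1}^mc_iK_w(\mathbf x_i,\cdot):\ c\in\mathbb R^m,\ w\ge0\Big\}.$$

By homogeneity we may take $w$ in the simplex $\Delta=\{w\ge0:\sum_\ell w_\ell=1\}$. Coordinate kernel polynomial regression (CKPR), in the normalized form of [7, Theorem 2.1], returns the function $\hat f_\lambda$ of a minimizing pair in

$$\min_{w\in\Delta,\ h\in\mathcal H_{K_w}}\ \frac1m\sum_{i=1}^m(y_i-h(\mathbf x_i))^2+\lambda\|h\|_{K_w}^2 . \tag{2}$$

The set $\mathcal M$ contains $\hat f_\lambda$ and its reparametrization refinement from [7]. It also contains every kernel ridge fit with weights obtained by local search, cross validation or marginal likelihood.

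For comparison we use COSSO in the same normalized form. This is (2) with $K_w$ replaced by $\sum_{|S|\le d}\theta_Sk_S$, where $\theta$ ranges over all probability vectors.

### 2.2. Assumptions

Let $\kappa,B\ge1$ and $\beta>0$.

* **(A1)** $\mathbb E\exp(k_\ell(x_\ell,x_\ell)/\kappa)\le2$ for all $\ell$.
* **(A2)** For each $\ell$ there is a unit vector $e_\ell\in L_{\{\ell\}}$ such that $\zeta_\ell(x)=\langle k_\ell(x,\cdot),e_\ell\rangle$ satisfies $\mathbb P(|\zeta_\ell(x_\ell)-z|\le t)\le\kappa t^\beta$ for all $z\in\mathbb R$ and $t>0$.
* **(A3)** $f_S\in\mathcal H_{k_S}$ and $\|f_S\|_{k_S}\le B\|f_S\|$ for all $S$.

Condition (A2) is used only for the lower bounds over $\mathcal M$. Condition (A3) is used only for the results on $\hat f_\lambda$, and says that no single component is hard to learn.

The linear kernels $K_\ell=1+x_\ell t_\ell$ of [7] satisfy (A1) and (A2) for standardized subgaussian predictors with bounded densities. In that case (A3) holds with $B=1$ for every multilinear polynomial. The spline kernels of [9] satisfy (A1) and (A2) for uniform predictors on $[0,1]$, because a linear $e_\ell$ makes $\zeta_\ell$ a nonconstant polynomial.

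### 2.3. Measures of unexplained variance

Put

$$v_S=\|f_S\|^2,\qquad I_\ell=\sum_{S\ni\ell}v_S .$$

When $f$ has variance one, $I_\ell$ is the total Sobol' index of $x_\ell$ [14]. For $N>0$ define

$$R_f(N)=\sum_{S:\,NI^S<1}v_S,\qquad 
T_f(N)=\min_{w\in\Delta}\sum_{S:\,Nw^S<1}v_S,$$

$$T^*_f(N)=\min_{w\in\Delta}\sum_Sv_S\min\Big\{1,\frac1{Nw^S}\Big\}.$$

Thus $T_f(N)$ is the variance left out by the best shared weights when a component needs weight $1/N$ to be seen. The quantity $T_f^*$ is a smoothed version of it, and $R_f$ is an explicit substitute. Let $U_f(N)$ be the sum of all but the $\lfloor N\rfloor$ largest $v_S$. It plays the role of $T_f$ for unshared weights.

These quantities are easy to compare. Since $\sum_\ell I_\ell\le d$, some $w\in\Delta$ satisfies $w\ge I/d$, and then $w^S\ge d^{-d}I^S$ for $|S|\le d$. Conversely, for any $w\in\Delta$, the variables with $w_\ell>I_\ell/\varepsilon$ have $\sum I_\ell\le\varepsilon$, and every such $S$ that avoids them has $w^S\le\varepsilon^{-d}I^S$. This is the familiar argument for the competitive optimality of Shannon code lengths (see [4]).

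Next, $\sum_Sw^S\le e$ for $w\in\Delta$, so at most $eN$ sets have $Nw^S\ge1$. Uniform weights on the variables of any $n$ components give each of them $w^S\ge(dn)^{-d}$. Finally, a set of size $d$ with $Nw^S\ge1$ has $\sum_{\ell\in S}w_\ell\ge dN^{-1/d}$. These observations and the definitions give the following proposition.

**Proposition 2.1.** *For $N>0$ and $0<\varepsilon<1$,*

$$T_f(d^dN)\le R_f(N)\le T_f(\varepsilon^dN)+\varepsilon,\qquad T_f(N)\le T_f^*(N)\le T_f(\varepsilon N)+\varepsilon,$$

$$U_f(eN)\le T_f(N)\le U_f(N^{1/d}/d).$$

*The last inequality is an equality if the nonzero components of $f$ are indexed by disjoint sets of size $d$.*

## 3. Connections with Existing Results

The bounds of [7] control the difference between test error and training error. With ridge parameter $\lambda$ they are of order $\lambda^{-1}\sqrt{\log p/m}$. They do not say when the training error is small, and they are uninformative at the scale $\lambda\approx1/m$ needed here. Our upper bound combines the convex hull representation used in [7] with the optimistic rates of Srebro, Sridharan and Tewari [15]. That part of the argument uses standard tools.

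Product weights are classical in high dimensional integration [13], and relating learned weights to sensitivity measures is not new. Zhu, Davis, Drusvyatskiy and Fazel [19] reweight a kernel using estimates of the mean squared partial derivatives, and prove that this learns polynomials in few active variables. Ruan, Liu and Jordan [10] study when learned coordinate weights recover the relevant variables. Darges and Weidensager [5] learn one factor per variable by norm minimization and interpret the factors as proxies for total Sobol' indices. To our knowledge, none of these works gives a threshold such as (1), or a lower bound valid for all weights.

Lower bounds for kernel methods usually concern a kernel fixed in advance [6], or count the dimension of a space chosen without the responses [8]. Wang [18] also treats selection among $J$ kernels, by passing to a space of dimension $Jm$. This does not help for $\mathcal M$, whose linear span has dimension at least $\binom pd$. Our main new step is a bound for one fixed target that holds over the whole continuum of weights, with no restriction on the coefficients.

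Its proof needs the least singular value of a row product of random matrices, a subject studied in [11, 2]. Here most rows of every factor may be deleted after the matrices have been seen. Lemma B.3 gives the version required. It follows the multiscale net method of Rudelson [11] and uses a small ball inequality of Rudelson and Vershynin [12].

## 4. Upper and Lower Error Bounds

Let $m\ge2$ and $0<\varepsilon<1/2$, and put

$$\Lambda=\big\lceil C_0\,\varepsilon^{-1}\log(2mp)\big\rceil,\qquad Q=\Lambda^\nu .$$

The results below hold for suitable constants $C_0$ and $\nu$ that depend only on $d$, $\kappa$ and $\beta$. For fixed $\varepsilon$, the factor $Q$ is thus polylogarithmic in $m$ and $p$.

The first theorem gives the learning curve of CKPR. Write $f^{[N]}=\sum_{S:\,NI^S\ge1}f_S$.

**Theorem 4.1.** *Assume (A1), (A3) and $\sigma\le1$, and let $\lambda=Q^2/m$. With probability at least $1-\varepsilon$,*

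$$R_f(mQ)+\big\|\hat f_\lambda-f^{[mQ]}\big\|^2-\varepsilon\ \le\ \|\hat f_\lambda-f\|^2\ \le\ R_f\Big(\frac m{B^2Q^3}\Big)+\varepsilon .$$

In particular, $\hat f_\lambda$ is close to $f^{[mQ]}$ unless appreciable variance lies in components whose threshold (1) is within logarithmic factors of $m$. The choice of $\lambda$ does not depend on $f$. For small errors there is a relative form of the upper bound.

**Theorem 4.2.** *Assume (A1) and (A3), and let $\lambda\ge Q/m$. With probability at least $1-\varepsilon$,*

$$\|\hat f_\lambda-f\|^2\le(1+\varepsilon)\,T_f^*\Big(\frac1{B^2\lambda}\Big)+\frac{Q\sigma^2}{m\lambda}.$$

*The same bound holds for COSSO, with $\theta_S$ in place of $w^S$ in the definition of $T_f^*$.*

The next two theorems show that the limitation lies in the model itself. Changing the penalty or the optimizer cannot remove it.

**Theorem 4.3.** *Assume (A1) and (A2). With probability at least $1-\varepsilon$,*

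$$\inf_{h\in\mathcal M}\|h-f\|^2\ge(1-\varepsilon)\,T_f(mQ)-2U_f(m)-\frac1m .$$

The term $U_f(m)$ vanishes if $f$ has at most $m$ components. It cannot be dropped in general. For example, take $d=1$, linear kernels, normal predictors and $f=p^{-1/2}\sum_\ell x_\ell$. With $c=(1,-1,0,\dots,0)$, suitable weights reproduce every term for which $x_{1\ell}>x_{2\ell}$, and so about half of the variance. This construction uses the signs of the components. When the signs have to be learned from noisy data, the extra term disappears.

**Theorem 4.4.** *Assume (A1) and (A2), and let $\xi\sim N(0,\sigma^2)$ be independent of $\mathbf x$, with $0<\sigma\le1$. Let the regression function be $f^\tau=\sum_S\tau_Sf_S$, where the $\tau_S$ are independent uniform signs. Every estimator $\hat h$ with values in $\mathcal M$ satisfies*

$$\mathbb E\|\hat h-f^\tau\|^2\ge(1-\varepsilon)\,T_f(mQ/\sigma^2)-\frac1m .$$

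By Proposition 2.1, the right side is at least $R_f\big(mQ/(\sigma^2\varepsilon^d)\big)-2\varepsilon-1/m$. Signs do not affect $R_f$. Hence, for fixed $\varepsilon$, $\sigma$ and $B$, the learning curve in Theorem 4.1 is optimal among all CKPM estimators, up to logarithmic factors in $m$ and an additive error $O(\varepsilon+1/m)$.

The lower bounds extend to the parametrized Gaussian kernel discussed in [7, Section 3], which is the usual kernel of automatic relevance determination.

**Corollary 4.5.** *Theorems 4.3 and 4.4 remain true if $K_w$ is replaced by $\prod_\ell(1+w_\ell k_\ell)$ with $w\in[0,1]^p$. If $\mathbf x$ is standard normal and $f$ is multilinear, they also remain true for the kernels $\exp\big(-\sum_\ell w_\ell(x_\ell-t_\ell)^2\big)$ with $w\ge0$.*

## 5. Examples

In this section the predictors are standard normal, the coordinate kernels are linear, $\varepsilon$ is fixed, and $p$ is at most polynomial in $m$.

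### 5.1. Interactions of equal strength

Let $f=q^{-1/2}\sum_{S\in H}\mathbf x^S$, where $H$ consists of $q$ sets of size $d$. If $\deg(\ell)$ of these sets contain $\ell$, the threshold (1) equals $q^d/\prod_{\ell\in S}\deg(\ell)$. Table 1 lists some cases. The COSSO column follows from Theorem 4.2 with $\theta_S=1/q$ on $H$.

| Interactions | Active variables | CKPM threshold | Sufficient for COSSO |
|---|---|---|---|
| All pairs in a group | $\sqrt q$ | $q$ | $q$ |
| Star $\sum_\ell x_1x_{\ell+1}$ | $q$ | $q$ | $q$ |
| $b$ disjoint stars of equal size | $q$ | $bq$ | $q$ |
| Chain $\sum_\ell x_\ell x_{\ell+1}$ | $q$ | $q^2$ | $q$ |
| Disjoint $d$-way products | $q$ | $q^d$ | $q$ |

TABLE 1. Orders of magnitude for $q$ interactions, ignoring logarithmic factors.

For the chain, $I^S\le4/q^2$ on $H$. If $q\le m<\varepsilon^2q^2/(4Q)$, then with probability at least $1-\varepsilon$ every member of $\mathcal M$ has squared error at least $1-2\varepsilon-1/m$. The zero function has squared error $1$. The same conclusion holds for the Gaussian kernel, simultaneously for all bandwidths.

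### 5.2. Weak interactions can be learned before strong ones

Give half of the variance to a chain with $q$ terms, and half to a star with $\lfloor q^{3/2}\rfloor$ terms on other variables. Take $m=\lfloor q^{7/4}\rfloor$. For large $q$, both values of $R_f$ in Theorem 4.1 equal $1/2$. Thus $\hat f_\lambda$ is within squared distance $2\varepsilon$ of the star alone, although each term of the chain has about $\sqrt q$ times the variance of a term of the star.

### 5.3. Interactions of decaying strength

Let $f$ consist of $m$ disjoint $d$-way products $\mathbf x^{S_j}$, with variances proportional to $j^{-1-\gamma}$ and summing to one, where $0<\gamma<1$. Let $\sigma=0$. By Proposition 2.1 and Theorem 4.3, every CKPM has squared error at least of order $(mQ)^{-\gamma/d}$.

For the upper bound, apply Theorem 4.2 with $\lambda=Q/m$, and bound $T_f^*$ using weights proportional to $1/j$ on $S_j$. This shows that CKPR attains $m^{-\gamma/d}$ up to logarithmic factors. Taking $\theta_{S_j}$ proportional to $1/j$ shows in the same way that COSSO attains $m^{-\gamma}$.

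## 6. Conclusion and Discussions

We have identified the sample size at which a CKPM learns the interactions of a target, and shown that CKPR attains the limit of its model class up to logarithmic factors. Sharing weights costs little when the interactions fill out a group of variables or pass through a few hubs. It costs most when they are scattered. The sample size can then be the $d$th power of the number of components, and Proposition 2.1 shows that this is the worst case.

The results have several limits. The degree is fixed, and we have not tried to make $\nu$ small. The upper bounds concern a global minimizer of the nonconvex problem (2). Dependent predictors and the uncentered Gaussian coordinate kernels of [7] are not covered, and (A2) excludes discrete predictors.

A model that is pruned and then refitted with a free weight for each retained component no longer belongs to $\mathcal M$. It would be interesting to know whether adding such a refit to the post-training selection of [7] recovers the sample size of COSSO.

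## Appendix A. Proof of Theorem 4.1 and Theorem 4.2

In both appendices, $C$ denotes constants that depend only on $d,\kappa,\beta$, and $X\lesssim Y$ means $X\le\Lambda^CY$. Appendix B uses a further parameter $n_0=\Lambda^{\nu_0}$. The constants $C$ do not depend on $\nu_0$, $\nu$ or $C_0$, which are chosen large in this order. In particular, $\Lambda$ exceeds any required constant multiple of $\log(2mp)$ and of $1/\varepsilon$.

An event is *likely* if it fails with probability at most $(2mp)^Ce^{-\Lambda}$. This is less than $1/\Lambda$, and an intersection of $(2mp)^C$ likely events is likely. Let

$$\mathcal X_0=\{\mathbf x:\ k_\ell(x_\ell,x_\ell)\le\kappa\Lambda\text{ for all }\ell\}.$$

By (A1), $\mathbb P(\mathbf x\notin\mathcal X_0)\le2pe^{-\Lambda}$. It is therefore likely that the whole sample lies in $\mathcal X_0$, and we include this among the events used in every proof.

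*Proof of Theorem 4.2.* For $\eta\in\{1,\dots,p\}^d$, put $K_\eta=\prod_jK_{\eta_j}$ and $w_\eta=\prod_jw_{\eta_j}$. For $w\in\Delta$, the kernel $K_w=\sum_\eta w_\eta K_\eta$ is a convex combination, and

$$\|h\|_{K_w}^2=\min\Big\{\sum_\eta\|h_\eta\|^2_{K_\eta}/w_\eta:\ h=\sum_\eta h_\eta\Big\}. \tag{3}$$

Let $|h|_*$ be the infimum of $\sum_\eta\|h_\eta\|_{K_\eta}$ over all decompositions $h=\sum_\eta h_\eta$. By the Cauchy–Schwarz inequality, $|h|_*\le\|h\|_{K_w}$.

We have $K_\eta(\mathbf x,\mathbf x)\lesssim1$ on $\mathcal X_0$, and $\mathbb E[K_\eta(\mathbf x,\mathbf x)1_{\mathcal X_0^c}]\le C(pe^{-\Lambda})^{1/2}\le1/m$. So if $|u|_*\le1$, the truncation $\tilde u=u1_{\mathcal X_0}$ satisfies $|\tilde u|\lesssim1$ and $\|u-\tilde u\|^2\le1/m$. For any points $\mathbf t_i$, any numbers $r_i$, and independent random signs $\tau_i$,

$$\mathbb E\sup_{|u|_*\le1}\Big|\sum_i\tau_ir_i\tilde u(\mathbf t_i)\Big|
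=\mathbb E\max_\eta\Big\|\sum_{i:\,\mathbf t_i\in\mathcal X_0}\tau_ir_iK_\eta(\mathbf t_i,\cdot)\Big\|_{K_\eta}\lesssim\Big(\sum_ir_i^2\Big)^{1/2}. \tag{4}$$

Indeed, each of the $p^d$ norms has mean at most of this order, and is subgaussian on the same scale by the bounded difference inequality.

Write $\|u\|_m^2=\frac1m\sum_iu(\mathbf x_i)^2$. We use [15, Theorem 1] for the square loss. It states that if a class of functions satisfies $u^2\le b$ and has worst case Rademacher complexity $\mathcal R$, then with probability at least $1-\delta$ all its members satisfy

$$\|u\|^2\le\|u\|_m^2+C(\rho\|u\|_m+\rho^2),\qquad \rho=\mathcal R\log^{3/2}m+\sqrt{b\log(1/\delta)/m}.$$

Apply this to the truncations with $\delta=e^{-\Lambda}$. By (4), $\rho\lesssim m^{-1/2}$. By homogeneity it is likely that, for all $u$ with $|u|_*<\infty$,

$$\|u\|^2-\|u\|_m^2\le\Lambda^{-1}\|u\|^2+\Lambda^C|u|_*^2/m . \tag{5}$$

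Let $w$ attain $T_f^*(1/(B^2\lambda))$, and let $g$ be the sum of the $f_S$ with $w^S\ge B^2\lambda$. The kernel $K_w-\sum_{|S|\le d}w^Sk_S$ is positive semidefinite, so (A3) gives

$$D:=\|f-g\|^2+\lambda\|g\|_{K_w}^2\le T_f^*\big(1/(B^2\lambda)\big).$$

Put $r_i=y_i-g(\mathbf x_i)$, so that $\mathbb Er_i^2\le D+\sigma^2$. Apply symmetrization, (4) and Markov's inequality to the truncations, and use $\|u-\tilde u\|^2\le1/m$. With probability at least $1-2/\Lambda$ this gives

$$Z:=\sup_{|u|_*\le1}\Big|\frac1m\sum_ir_iu(\mathbf x_i)-\langle u,f-g\rangle\Big|\lesssim\sqrt{\frac{D+\sigma^2}m}.$$

Let $\hat w$ be the weight vector of $\hat f_\lambda$, and put

$$u=\hat f_\lambda-g,\qquad X=\|\hat f_\lambda-f\|^2+\lambda\|\hat f_\lambda\|_{K_{\hat w}}^2 .$$

Comparing the objective (2) at $(\hat w,\hat f_\lambda)$ and at $(w,g)$ yields

$$X\le D+\|u\|^2-\|u\|_m^2+2Z|u|_* .$$

We also have $\|u\|^2+\lambda|u|_*^2\le2(X+D)$ and $2Z|u|_*\le\lambda|u|_*^2/\Lambda+\Lambda Z^2/\lambda$. Together with (5) and $m\lambda\ge Q$, these give

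$$X\le D+\frac4\Lambda(X+D)+\frac{\Lambda^C(D+\sigma^2)}{m\lambda}.$$

Hence, with probability at least $1-C/\Lambda$,

$$X\le(1+C/\Lambda)D+\frac{Q\sigma^2}{m\lambda}. \tag{6}$$

For COSSO the same proof applies, with the kernels $k_S$ in place of the $K_\eta$. □

*Proof of Theorem 4.1.* Proposition 2.1 gives $T_f^*(N)\le R_f(N/Q)+1/\Lambda$. The upper bound now follows from (6). It implies $\|\hat f_\lambda\|\le3$.

For the lower bound, take the optimal decomposition in (3) for any $h\in\mathcal H_{K_w}$. Only those $\eta$ that contain every element of $S$ contribute to $h_S$, and their total weight is at most $d!\,w^S$. Also $\|h_\eta\|\le C\|h_\eta\|_{K_\eta}$ by (A1), and each $\eta$ contributes to at most $2^d$ sets. The Cauchy–Schwarz inequality gives

$$\sum_{S:\,w^S\le t}\|h_S\|^2\le Ct\|h\|_{K_w}^2\qquad(t>0). \tag{7}$$

Comparison with $h=0$ in (2) and Markov's inequality show that $\|\hat f_\lambda\|^2_{K_{\hat w}}\le2\Lambda/\lambda$ with probability at least $1-1/\Lambda$.

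Let $W=\{\ell:\hat w_\ell>\Lambda^2I_\ell\}$. The sets that meet $W$ have $\sum v_S\le\Lambda^{-2}$. A set $S$ of size at most $d$ that avoids $W$ and satisfies $mQI^S<1$ has $\hat w^S\le\Lambda^{2d}/(mQ)$. By (7), the components of $\hat f_\lambda$ on these sets have total squared norm at most $\Lambda^{-2}$. Therefore $|\langle\hat f_\lambda,f-f^{[mQ]}\rangle|\le4/\Lambda$. The result follows from

$$\|\hat f_\lambda-f\|^2=\|\hat f_\lambda-f^{[mQ]}\|^2+R_f(mQ)-2\langle\hat f_\lambda,f-f^{[mQ]}\rangle .\qquad\square$$

## Appendix B. Proof of Theorem 4.3, Theorem 4.4 and Corollary 4.5

We assume (A1) and (A2) throughout. For a family $F$ of sets, write $v(F)=\sum_{S\in F}v_S$ and $f_F=\sum_{S\in F}f_S$. The following proposition says that a CKPM can fit the components in $F$ better than $T_{f_F}$ allows only by creating much larger components outside $F$.

**Proposition B.1.** *Fix a family $F$ of sets of size at most $d$, and let $N\ge\Lambda^{\nu-3}(m+|F|)$. It is likely that every $h\in\mathcal M$ satisfies*

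$$\sum_{S\in F}\|h_S-f_S\|^2+\frac1\Lambda\sum_{S\notin F}\|h_S\|^2\ge\Big(1-\frac C\Lambda\Big)T_{f_F}(N)-\frac1m .$$

We first deduce the theorems. Put $U=\sum_{S\notin F}v_S$ and $Y=\sum_{S\notin F}\|h_S-f_S\|^2$. Then $\sum_{S\notin F}\|h_S\|^2\le2Y+2U$ and $T_{f_F}(N)\ge T_f(N)-U$. If $\mathcal E$ is the event in the proposition, it follows that

$$\|h-f\|^2\ge1_{\mathcal E}\Big(1-\frac C\Lambda\Big)T_{f_F}(N)+\Big(1-\frac2\Lambda\Big)Y-\frac{2U}\Lambda-\frac1m . \tag{8}$$

*Proof of Theorem 4.3.* Let $F$ index the $m$ largest components, or all of them if there are fewer. Then $U=U_f(m)$. Apply (8) with $N=mQ$. □

*Proof of Theorem 4.4.* Let $F=\{S:v_S\ge\sigma^2/(\Lambda^2m)\}$. Then $m+|F|\le\Lambda^3m/\sigma^2$, so (8) applies to each $f^\tau$ with $N=mQ/\sigma^2$.

We bound $\mathbb EY$ by Assouad's argument [17]. For $S\notin F$, reversing $\tau_S$ changes the law of the sample by $2mv_S/\sigma^2\le2\Lambda^{-2}$ in Kullback–Leibler divergence, and hence by at most $1/\Lambda$ in total variation. Since $\|\hat h_S-f_S\|^2+\|\hat h_S+f_S\|^2\ge2v_S$, we obtain $\mathbb EY\ge(1-1/\Lambda)U$. Taking expectations in (8) gives the lower bound $(1-C/\Lambda)(T_{f_F}(N)+U)-1/m$, which suffices. □

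The proof of Proposition B.1 uses an expansion and two lemmas.

**The components of a CKPM.** Define the Appell polynomials $k_\ell^{[j]}$ by the identity of formal power series

$$\frac{\exp(zk_\ell(x,t))}{\mathbb E\exp(zk_\ell(x,x_\ell))}=\sum_{j\ge0}z^jk_\ell^{[j]}(x,t),$$

where the expectation is over $x_\ell$. Then $k_\ell^{[0]}=1$ and $k_\ell^{[1]}=k_\ell$, and $k_\ell^{[j]}(x,\cdot)$ has mean zero for $j\ge1$. Each $k_\ell^{[j]}(x,\cdot)$ is a polynomial in $k_\ell(x,\cdot)$ and its moments, homogeneous of degree $j$ in $k_\ell$. Since $k_\ell(x,t)^2\le k_\ell(x,x)k_\ell(t,t)$, (A1) gives

$$\|k_\ell^{[j]}(x,\cdot)\|\le Ck_\ell(x,x)^{j/2}\qquad(j\le d). \tag{9}$$

Let $V_1,\dots,V_r$, with $1\le r\le d$, be disjoint sets of variables of sizes $n_1,\dots,n_r$. We identify $(\ell_1,\dots,\ell_r)\in V_1\times\dots\times V_r$ with the set $S=\{\ell_1,\dots,\ell_r\}$. For a vector $\alpha$ of $r$ positive integers with sum $|\alpha|\le d$, put

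$$w_S^\alpha=\prod_tw_{\ell_t}^{\alpha_t},\qquad k_S^{[\alpha]}=\prod_tk_{\ell_t}^{[\alpha_t]},\qquad D_\alpha=\prod_{t:\,\alpha_t\ge2}n_t .$$

Let $h=\sum_ic_ib_i^d\in\mathcal M$, where $b_i=1+\sum_\ell w_\ell k_\ell(x_{i\ell},\cdot)$ and $w\in\Delta$. Let $\mathbb E_A$ denote integration over the arguments indexed by a set $A$, with the sample held fixed. By independence,

$$e^{zb_i}=\mathbb E_A\big[e^{zb_i}\big]\prod_{\ell\in A}\sum_{j\ge0}(zw_\ell)^jk_\ell^{[j]}(x_{i\ell},\cdot)$$

as formal series. Comparing the coefficients of $z^d$ gives, for $S\subset A$ and $g\in L_S$,

$$\mathbb E_A[hg]=\sum_\alpha w_S^\alpha\sum_ic_i^{(|\alpha|)}\big\langle k_S^{[\alpha]}(\mathbf x_i,\cdot),g\big\rangle,\qquad c_i^{(j)}=\frac{d!}{(d-j)!}\,c_i\,\mathbb E_A\big[b_i^{d-j}\big]. \tag{10}$$

The $c_i^{(j)}$ are functions of the variables outside $A$, and they do not depend on $S$. If $\mathbf x_i\in\mathcal X_0$, then $\|b_i\|_{L^{2d}}\lesssim1$, and so $\|c_i^{(j)}\|\lesssim|c_i|$.

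The next two lemmas are inequalities for quadratic forms. They therefore also hold for coefficients $c_i$ in a Hilbert space, with $\|c\|^2=\sum_i\|c_i\|^2$.

**Lemma B.2.** *Fix $\alpha$, a family $G\subset V_1\times\dots\times V_r$, and unit vectors $g_S\in L_S$ for $S\in G$. It is likely that, for all $c\in\mathbb R^m$,*

$$\sum_{S\in G}\Big(\sum_ic_i\big\langle k_S^{[\alpha]}(\mathbf x_i,\cdot),g_S\big\rangle\Big)^2\lesssim(mD_\alpha+|G|)\,\|c\|^2 .$$

*Proof.* Let $\varphi_S(\mathbf x)=\langle k_S^{[\alpha]}(\mathbf x,\cdot),g_S\rangle$ and $\varphi=(\varphi_S)_{S\in G}$. By (9), $\|\varphi_S\|\le C$, and $|\varphi_S|\lesssim1$ on $\mathcal X_0$. If $\alpha_t=1$, then $\varphi_S$ has mean zero in $x_{\ell_t}$. So $\varphi_S$ and $\varphi_{S'}$ are orthogonal unless $S$ and $S'$ agree in all such positions. Thus $\mathbb E\varphi\varphi^\top$ is block diagonal with blocks of size at most $D_\alpha$, and its norm is at most $CD_\alpha$.

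The matrix Chernoff inequality [16, Theorem 1.1] implies that independent positive semidefinite $n\times n$ matrices $X_i$ of norm at most $b$ satisfy $\|\sum X_i\|\le e^2\|\sum\mathbb EX_i\|+b\Lambda$ with probability at least $1-ne^{-\Lambda}$. Apply it to $X_i=\varphi(\mathbf x_i)\varphi(\mathbf x_i)^\top1_{\mathcal X_0}(\mathbf x_i)$, for which $b\lesssim|G|$. □

Write $\zeta_{i\ell}=\zeta_\ell(x_{i\ell})$. These variables are independent and centered. They are subgaussian because $\zeta_\ell(x)^2\le\kappa k_\ell(x,x)$.

**Lemma B.3.** *Suppose that all $n_t\ge n_0$ and that $N_0:=\prod_tn_t\ge n_0m$. It is likely that, for all subsets $A_t\subset V_t$ of sizes $\lceil n_t/\Lambda\rceil$ and all $c\in\mathbb R^m$,*

$$\sum_{S\in A_1\times\dots\times A_r}\Big(\sum_ic_i\prod_{\ell\in S}\zeta_{i\ell}\Big)^2\gtrsim N_0\|c\|^2 .$$

*Proof.* Write the left side as $\|Z_Ac\|^2$. By Lemma B.2 for the full product $V_1\times\dots\times V_r$, it is likely that $\|Z_A\|^2\le\Lambda^{C_1}N_0$ for all choices of the subsets.

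Assume that $n=n_r$ is the largest size, and put $a=\lceil n/\Lambda\rceil$ and $N'=N_0/n$. Let $\psi_i=\bigotimes_{t<r}(\zeta_{i\ell})_{\ell\in A_t}$, with $\psi_i=1$ if $r=1$. For a set $J$ of $s$ sample indices, let $\Gamma_J$ be the Gram matrix of $(\psi_i)_{i\in J}$.

*Step 1: the first $r-1$ factors.* We claim that on a likely event depending only on these factors, for all $J$ and all $A_1,\dots,A_{r-1}$,

$$\operatorname{tr}\Gamma_J\gtrsim sN',\qquad \operatorname{tr}\Gamma_J^2\lesssim sN'^2+s^2N'. \tag{11}$$

Define $u$ by $\kappa u^\beta=1/(8\Lambda)$. By (A2) and Chernoff's bound, for each $i$ and $t<r$, fewer than $n_t/(2\Lambda)$ indices $\ell\in V_t$ have $|\zeta_{i\ell}|\le u$, except with probability $(e/4)^{n_t/(2\Lambda)}\le e^{-\Lambda}$. Then $\sum_{\ell\in A_t}\zeta_{i\ell}^2\gtrsim n_t$ for every $A_t$. This gives the first bound.

For the second, replacing each $A_t$ by $V_t$ increases $\Gamma_J$ in the semidefinite order, and hence increases $\operatorname{tr}\Gamma_J^2$. The diagonal entries are then $\lesssim N'$. The other entries are products of the sums $\sum_{\ell\in V_t}\zeta_{i\ell}\zeta_{i'\ell}$. By Bernstein's inequality it is likely that all these sums are $\lesssim\sqrt{n_t}$ in absolute value. This proves (11).

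The eigenvalues of $\Gamma_J$ that exceed $2\operatorname{tr}\Gamma_J^2/\operatorname{tr}\Gamma_J$ sum to at most half of the trace. List the others as $\mu_1\ge\mu_2\ge\cdots$. Since $\sum_{j\le m}1/j<\Lambda/2$, some $j\ge1$ has $j\mu_j\ge\operatorname{tr}\Gamma_J/\Lambda$. By (11) and the upper bound on $\mu_j$, this $j$ satisfies

$$j\mu_j\gtrsim sN',\qquad j\gtrsim\min\{s,N'\}. \tag{12}$$

*Step 2: vectors in a net.* Let $c^*_s$ denote the $s$th largest absolute value among the entries of a vector $c$. Put $L=\lceil\sqrt n\,\rceil$ and $s'=\min\{sL,m\}$. Let $\mathcal N_s$ be the set of vectors with at most $s'$ nonzero entries, all lying in $e^{-\Lambda}\mathbb Z\cap[-2,2]$. Then $|\mathcal N_s|\le e^{2\Lambda s'}$.

We use [12, Corollary 1.4]. If $X$ has independent coordinates with $\sup_z\mathbb P(|X_i-z|\le t)\le\rho$, and $P$ is an orthogonal projection of rank $k$, then

$$\sup_z\mathbb P\big(\|PX-z\|\le t\sqrt k\big)\le(C'\rho)^k,$$

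where $C'$ is an absolute constant.

Fix the subsets, an index $s$, and $c\in\mathcal N_s$ with $c_s^*>0$. Let $J$ index the $s$ entries of $c$ largest in absolute value. Condition on all $x_{i\ell}$ with $(i,\ell)\notin J\times A_r$, and suppose that (11) holds. Let $X_{i\ell}=c_i\zeta_{i\ell}$ for $(i,\ell)\in J\times A_r$. Then $Z_Ac$ equals $(\sum_{i\in J}X_{i\ell}\psi_i)_{\ell\in A_r}$ plus a fixed vector. Since $\Gamma_J$ has $j$ eigenvalues of size at least $\mu_j$,

$$\|Z_Ac\|^2\ge\mu_j\|PX-z\|^2$$

for a fixed vector $z$ and a fixed projection $P$ of rank $aj$.

Define $\delta$ by $C'\kappa\delta^\beta=e^{-1}\Lambda^{-2d}$, and take $t=\delta c_s^*$. Except with conditional probability $(e^{-1}\Lambda^{-2d})^{aj}$, (A2) and (12) give

$$\|Z_Ac\|^2\ge aj\mu_j\delta^2(c_s^*)^2\ge\Lambda^{-C_2}s(c_s^*)^2N_0 . \tag{13}$$

By (12), $aj\gtrsim\min\{ns,N_0\}\ge\sqrt{n_0}\,s'/2$. So $aj\ge3\Lambda s'$ when $\nu_0$ is large. Since also $aj\ge a$, the exceptional probability is at most $\Lambda^{-2da}e^{-3\Lambda s'}$. There are at most $(e\Lambda)^{da}\le\Lambda^{2da}$ choices of the subsets. By the union bound, it is likely that (13) holds for all subsets, all $s$ and all $c\in\mathcal N_s$.

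*Step 3: arbitrary vectors.* Let $\|c\|=1$. Put $C_3=C_1+C_2+2$, and define $\gamma$ by $L^\gamma=\Lambda^{C_3}$. Choose $s$ to maximize $s^{1+\gamma}(c_s^*)^2$, and put $M=s(c_s^*)^2$. Then $(c_i^*)^2\le M(s/i)^\gamma/i$ for every $i$. Note that $s\le m\le L^{2d}$. Summing over all $i$, and then over $i>s'$, gives

$$M\ge\Lambda^{-2dC_3-1},\qquad \sum_{i>s'}(c_i^*)^2\le M\Lambda^{1-C_3}.$$

Keep the $s'$ largest entries of $c$ and round them away from zero, to obtain $c'\in\mathcal N_s$. Then

$$\|c-c'\|^2\le M\Lambda^{1-C_3}+me^{-2\Lambda}\le2M\Lambda^{1-C_3}.$$

Hence $\|Z_A(c-c')\|^2\le2\Lambda^{-C_2-1}MN_0$, while (13) gives $\|Z_Ac'\|^2\ge\Lambda^{-C_2}MN_0$. It follows that $\|Z_Ac\|^2\ge\frac14\Lambda^{-C_2}MN_0\gtrsim N_0$. □

*Proof of Proposition B.1.* We may assume that $T:=T_{f_F}(N)\ge1/m$. The first two steps do not involve the sample.

*Step 1: a subfamily with small indices.* For a family $E$ with $v(E)>0$, let

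$$\pi_\ell=v(\{S\in E:\ell\in S\})/v(E),$$

so that $\sum_\ell\pi_\ell\le d$. Put $N_1=N/(d\Lambda^2)^d$, and start from $E=F$. As long as the sets $S\in E$ with $N_1\pi^S\ge1$ carry more than a fraction $1/\Lambda$ of $v(E)$, delete them and recompute $\pi$.

After $j\le\Lambda^2$ rounds, the sum of the vectors $\pi$ used so far, divided by $d\Lambda^2$, is dominated by some $w\in\Delta$. Every deleted set has $Nw^S\ge1$. Hence $T\le v(E)\le(1-1/\Lambda)^j$. Since $e^{-\Lambda}<1/m$, the process stops within $\Lambda^2$ rounds.

Fix the final $E$ and $\pi$, and call a subfamily of $E$ *negligible* if its variance is at most $Cv(E)/\Lambda$. We have $v(E)\ge T$, and the sets with $N_1\pi^S\ge1$ are negligible. So are the sets that meet a given collection of variables of $\pi$-mass at most $C/\Lambda$.

*Step 2: blocks and patterns.* Discard the variables with $\pi_\ell\le1/(p\Lambda)$. Sort the others into at most $\Lambda$ classes, in each of which $\pi_\ell$ varies by a factor of at most $2$. Discard the classes of mass at most $\Lambda^{-2}$. The total discarded mass is at most $2/\Lambda$, and a remaining class that contains $\ell$ has at least $1/(2\Lambda^2\pi_\ell)$ elements.

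Split each class into $\Lambda$ parts, possibly empty, whose sizes differ by at most one. Under a uniformly random splitting, two given variables share a part with probability at most $1/\Lambda$. We can therefore fix a splitting for which the sets with two variables in one part are negligible.

Call the parts of size at least $n_0$ *large blocks*, and break the other parts into singleton blocks. There are at most $\Lambda^2n_0$ blocks, and a block $V$ that contains $\ell$ has $|V|\ge1/(4\Lambda^3n_0\pi_\ell)$.

Let $E'$ consist of the sets $S\in E$ with $v_S>0$ and $N_1\pi^S<1$ that contain no discarded variable and at most one variable of each block. Then $E\setminus E'$ is negligible. The *pattern* of $S\in E'$ is the collection of blocks that it meets. There are $\lesssim n_0^d$ patterns. For each of them, the product $N_0$ of the block sizes satisfies

$$N_0\ge\frac{N_1}{(4\Lambda^3n_0)^d}\ge n_0^{d+1}(m+|F|), \tag{14}$$

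provided that $\nu$ is large. In particular, every pattern has a large block.

Below, Lemmas B.2 and B.3 are applied only to families determined by $f$, $F$ and these blocks. There are at most $(2mp)^C$ applications, so it is likely that all of them hold together. We work on this event, which does not depend on $h$.

*Step 3: the weights.* Let $h\in\mathcal M$ have weights $w\in\Delta$ and coefficients $c$. In each large block $V$, rank the variables by decreasing weight, and let $a=\lceil|V|/\Lambda\rceil$. Let $A_V$ consist of the variables of ranks $a+1,\dots,2a$, and let $\omega_V$ be the weight of rank $2a$.

The first $2a$ variables carry at most a fraction $8/\Lambda$ of the $\pi$-mass of $V$. Hence the family $E^*$ of sets in $E'$ that avoid these variables in every large block satisfies

$$v(E^*)\ge(1-C/\Lambda)T. \tag{15}$$

A variable of rank greater than $a$ has $w_\ell\le1/a\le|V|^{-1/2}$. The bound $w_\ell\le|V|^{-1/2}$ also holds in singleton blocks. Thus

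$$w_S^\alpha\le w^SD_\alpha^{-1/2}, \tag{16}$$

both for $S\in E^*$ and for $S$ in a product of sets $A_V$.

Now fix a pattern. Let $V_1,\dots,V_r$ be its large blocks, and put $\omega=\prod_t\omega_{V_t}$.

*Step 4: the components in $E^*$.* Put $z_S=\langle h,f_S\rangle/\|f_S\|$. If $S\in E^*$ has the given pattern, then $w^S\le\omega$. Use (10) with $A=\{1,\dots,p\}$, where $\alpha$ is indexed by all blocks of the pattern. Bound each of its terms by (16) and by Lemma B.2, applied to all members of $E'$ with this pattern. This gives

$$\sum_{S\in E^*\text{ with this pattern}}z_S^2\lesssim\omega^2(m+|F|)\,\|c\|^2 . \tag{17}$$

*Step 5: the components outside $F$.* We show that

$$\sum_{S\notin F}\|h_S\|^2\gtrsim\omega^2N_0\|c\|^2 . \tag{18}$$

We may assume $\omega>0$. Let $\mathcal A=A_{V_1}\times\dots\times A_{V_r}$, $A=\bigcup_tA_{V_t}$ and $e_S=\prod_{\ell\in S}e_\ell$. Let $G$ consist of the sets in $V_1\times\dots\times V_r$ that are contained in some member of $F$. Then $|G|\le2^d|F|$.

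For $S\in\mathcal A$, the function $e_S\,\mathbb E_A[he_S]$ is an orthogonal projection of the sum of those $h_{S'}$ with $S'\cap A=S$. If $S\notin G$, none of these $S'$ is in $F$. Since $w^S\ge\omega$ on $\mathcal A$,

$$\sum_{S\notin F}\|h_S\|^2\ge\omega^2\sum_{S\in\mathcal A\setminus G}\big\|\mathbb E_A[he_S]/w^S\big\|^2 .$$

Expand $\mathbb E_A[he_S]/w^S$ by (10). The term with $\alpha=(1,\dots,1)$ is $\sum_ic_i^{(r)}\prod_{\ell\in S}\zeta_{i\ell}$. By Lemma B.3 for $\mathcal A$, Lemma B.2 for $G$, and (14), its sum of squared norms over $\mathcal A\setminus G$ is at least

$$\big(\Lambda^{-C}N_0-\Lambda^C(m+|F|)\big)\sum_i\|c_i^{(r)}\|^2\gtrsim N_0\sum_i\|c_i^{(r)}\|^2 .$$

Every other term has $D_\alpha\ge n_0$. By (16) and Lemma B.2 for $V_1\times\dots\times V_r$, its sum of squared norms is

$$\lesssim(m+N_0/D_\alpha)\|c\|^2\le2N_0\|c\|^2/n_0 .$$

For large $\nu_0$, the triangle inequality therefore proves (18) once we know that $\|c_i^{(r)}\|\ge|c_i|/2$.

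To see this, let $\bar b_i=\mathbb E_Ab_i$ and $j=d-r$. We have

$$\|b_i-\bar b_i\|^2=\sum_{\ell\in A}w_\ell^2\|k_\ell(x_{i\ell},\cdot)\|^2\lesssim\max_{\ell\in A}w_\ell\le n_0^{-1/2}.$$

The Cauchy–Schwarz inequality and $\|b_i\|_{L^{2d}}\lesssim1$ give $\|b_i^j-\bar b_i^j\|_{L^1}\lesssim n_0^{-1/4}$. Also $\|\bar b_i^j\|_{L^1}\ge1$, because $\bar b_i$ has mean one. Hence $\|\mathbb E_Ab_i^j\|\ge\|\mathbb E_Ab_i^j\|_{L^1}\ge1/2$, as required.

*Step 6: conclusion.* Combine (14), (17) and (18), and sum over the patterns. For large $\nu_0$,

$$\sum_{S\in E^*}z_S^2\le\frac{\Lambda^C}{n_0}\sum_{S\notin F}\|h_S\|^2\le\Lambda^{-2}\sum_{S\notin F}\|h_S\|^2 .$$

For each $S\in E^*$,

$$\|h_S-f_S\|^2\ge(\sqrt{v_S}-z_S)^2\ge(1-1/\Lambda)v_S-\Lambda z_S^2 .$$

Summing over $E^*$ and using (15) proves the proposition. □

*Proof of Corollary 4.5.* For the kernel $\prod_\ell(1+w_\ell k_\ell)$, the expansion (10) holds with the single term $\alpha=(1,\dots,1)$ and the coefficients $c_i\prod_{\ell\notin A}(1+w_\ell k_\ell(x_{i\ell},\cdot))$. These equal $c_i$ when $A=\{1,\dots,p\}$. They always have norm at least $|c_i|$, since the product has mean one.

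In Steps 3–5 above, the condition $\sum_\ell w_\ell=1$ served only to give $w_\ell\le1$, to control the other terms of (10), and to compare the coefficients with $c_i$. So Proposition B.1 holds for this kernel with $w\in[0,1]^p$, and both theorems follow as before.

For the Gaussian kernel, let $\Pi$ be the orthogonal projection onto the multilinear polynomials. For a standard normal variable $t$,

$$\mathbb E\big[te^{-w(x-t)^2}\big]=\frac{2w}{1+2w}\,x\,\mathbb E\big[e^{-w(x-t)^2}\big].$$

Hence $\Pi$ maps the kernel section at $\mathbf x_i$ to a scalar multiple of $\prod_\ell(1+\tilde w_\ell x_{i\ell}t_\ell)$, where $\tilde w_\ell=2w_\ell/(1+2w_\ell)\in[0,1)$. Since $\Pi f=f$, we have $\|h-f\|\ge\|\Pi h-f\|$, and the same holds for each $f^\tau$. The first part, with linear coordinate kernels, now applies to $\Pi h$. □
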